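# Top Two Algorithms on a Fixed Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top Two algorithms identify the best arm of a bandit with near-optimal sample complexity at fixed confidence. Jourdan, Degenne, Baudry, de Heide and Kaufmann asked whether they also have guarantees when interrupted at a given time. We answer this question for their six algorithms on bounded distributions, and for Gaussian arms. When the variances are bounded below, the error probability at time $n$ decays as $\exp(-\Theta(n\Delta_{\min}^2))$, with constants independent of the number of arms. Here $\Delta_{\min}$ is the smallest gap between *any* two arms. No algorithm that converges to the fixed-confidence optimal proportions has an exponent of larger order. We also find exact rates in three regimes. When the top gap is much smaller than the others, the exponent is that of a two-armed problem, and for Gaussian arms no consistent algorithm beats it. When two suboptimal arms are tied, the error is polynomial with an explicit power. The same power gives the sharp constant near a tie.

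## 1 Introduction

A sequential experiment often ends before its stopping rule is met. A field trial loses its funding, or an online test reaches its deadline, and an arm must be recommended anyway. The relevant guarantee is then the probability that this recommendation is wrong.

Top Two algorithms [16, 17, 7] are natural candidates for such experiments, since their sampling rule uses neither a horizon nor a confidence level. Jourdan et al. [7] proved that six of them are asymptotically $\beta$-optimal at fixed confidence for bounded distributions with distinct means. They left the fixed-budget and anytime settings open. We show that the smallest gap between two means, which enters their work as a technical hypothesis, governs the error probability in both settings.

### 1.1 Setting and related work

An instance is a tuple $\boldsymbol F=(F_1,\dots,F_K)$ of $K\ge3$ distributions, with means $\mu_i=m(F_i)$ and variances $\sigma_i^2$. Unknown to the algorithm, $\mu_1>\mu_2\ge\dots\ge\mu_K$. Let $\Delta_{\min}=\min_j(\mu_j-\mu_{j+1})$. After $n$ pulls, arm $i$ has count $N_{n,i}$, empirical distribution $F_{n,i}$ and empirical mean $\mu_{n,i}$, and the algorithm recommends $\hat\imath_n$. We study
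$$e_n=\mathbb P_{\boldsymbol F}(\hat\imath_n\ne1),\qquad \underline\Gamma=\liminf_n\frac{-\log e_n}{n},\qquad \overline\Gamma=\limsup_n\frac{-\log e_n}{n}.$$

**Distribution classes.** We treat two classes:

1. all distributions on $[0,1]$, with arms having means in $(0,1)$;
2. Gaussian distributions with known variance, normalized to $1/4$. In this class $F_{n,i}$ stands for $\mathcal N(\mu_{n,i},1/4)$.

An instance is *overlapping* if every $F_i$ gives positive mass to both $(-\infty,\mu_K)$ and $(\mu_1,\infty)$. Bernoulli and Gaussian instances are overlapping. Lower bounds on $e_n$ need some such condition, since disjoint supports can give $e_n=0$.

**Optimal proportions.** Let $\mathcal K^+(G,v)$ be the infimum of $\mathrm{KL}(G,Q)$ over $Q$ in the class with $m(Q)\ge v$. Define $\mathcal K^-$ in the same way with $m(Q)\le v$. The transportation cost with weights $p,q$ is
$$\mathcal T_{p,q}(G,G')=\inf_v\{p\,\mathcal K^-(G,v)+q\,\mathcal K^+(G',v)\}.$$
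In both classes $\mathcal K^\pm(G,v)\ge2(v-m(G))_\pm^2$, with equality for Gaussians. Together with monotonicity in $v$, this gives, for every $v$,
$$\mathcal T_{p,q}(G,G')\ge\min(p,q)\,(m(G)-m(G'))_+^2,\qquad \mathcal T_{p,q}(G,G')\ge\min\{p\,\mathcal K^-(G,v),\,q\,\mathcal K^+(G',v)\}.\tag{1}$$

For an instance $\boldsymbol G$ with best arm $\ell$, the allocation $w^\star(\boldsymbol G)$ maximizes $\min_{k\ne\ell}\mathcal T_{w_\ell,w_k}(G_\ell,G_k)$ over the simplex. The allocation $w^\beta(\boldsymbol G)$ does so under the constraint $w_\ell=\beta$. Both are unique, have positive entries, and make the $K-1$ costs equal [4, 16], [7, App. F].

**Definition 1.** An algorithm is *consistent* if its error probability tends to zero on every instance $\boldsymbol G$ with distinct means, in any order. It is *$w$-convergent* if moreover $\mathbb E_{\boldsymbol G}[N_n]/n\to w(\boldsymbol G)$ on these instances.

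**Lemma 1** (change of measure, as in [10]). *If $\mathbb P_{\boldsymbol G}(\hat\imath_n\ne1)\to1$, then on $\boldsymbol F$*
$$\overline\Gamma\le\limsup_n\frac1n\sum_i\mathbb E_{\boldsymbol G}[N_{n,i}]\,\mathrm{KL}(G_i,F_i).$$

This follows from the chain rule, data processing, and the bound $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ on the Bernoulli divergence.

**Related work.** Russo [16] computed the rate at which the posterior concentrates under Top Two sampling. That rate describes typical runs and does not control $e_n$. The analyses in [17, 7, 8, 14] bound stopping times. The closest positive result is the anytime error bound of [9]. It concerns a modified rule with a slack $\varepsilon>0$, which targets the proportions of $\varepsilon$-best arm identification. Error exponents have also been studied for static allocations [5] and for elimination algorithms [1, 18].

On the negative side, Komiyama, Tsuchiya and Honda [12] used a three-armed near tie to show that fixed-confidence proportions can give an arbitrarily small exponent. The converse in our Theorem 1 extends their idea. Komiyama, Jang and Honda [11, App. L.5] report subexponential error for two Top Two algorithms in simulations. To our knowledge, no exponential bound on $e_n$ was known for the algorithms of [7].

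Our polynomial power is a sum of ratios of divergences. Fan and Glynn [3] found such ratios in the regret tails of optimal regret minimizers, and Panda and Agrawal [15] study these tails for generic rewards.

### 1.2 Contributions

Theorem 1 bounds $e_n$ at every time, with an exponent of order $\Delta_{\min}^2$ that does not depend on $K$. It also shows that this order is optimal among $w^\beta$- and $w^\star$-convergent algorithms. In particular, on overlapping instances the error is subexponential exactly when two means coincide.

Theorem 2 gives the exact exponent when the top gap is small relative to the others, using a slightly guarded recommendation. For Gaussian arms, this exponent is optimal among all consistent algorithms and exceeds that of every static allocation. Theorem 3 gives the exact polynomial rate under ties. Theorem 4 gives the sharp constant near a tie, and shows that no $w^{1/2}$-convergent algorithm improves on it.

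## 2 Generic Top Two algorithms

**Sampling rule.** Fix $\beta\in(0,1)$ and let $b=\min(\beta,1-\beta)$. Each arm is first pulled once. In each *round* $t>K$, the algorithm picks a leader $B_t$ and a challenger $C_t\ne B_t$. An independent coin selects the leader with probability $\beta$ and the challenger otherwise. Quantities without a time index refer to the start of the current round.

Let $W_t(i,j)=\mathcal T_{N_{t,i},N_{t,j}}(F_{t,i},F_{t,j})$. The choices studied in [7] are the following, with uniform tie-breaking.

- **EB leader:** an arm with the largest empirical mean.
- **TS leader:** the maximizer of a vector $\theta$ drawn from the sampler.
- **TC challenger:** a minimizer of $W(B_t,j)$.
- **TCI challenger:** a minimizer of $W(B_t,j)+\log N_j$.
- **RS challenger:** the maximizer of $\theta$, redrawn until this maximizer differs from $B_t$.

**Sampler.** The coordinates of $\theta$ are independent. In the bounded class, $\theta_i$ averages the rewards of arm $i$ and the two points $0$ and $1$, with weights uniform on the simplex. In the Gaussian class, $\theta_i$ is normal, centered at the empirical mean, with variance $1/(4N_i)$.

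A *Top Two algorithm* is any of the six combinations in the bounded class. In the Gaussian class, it is any of EB-TC, EB-TCI, TS-TC (T3C) and TS-RS (Top Two Thompson Sampling). For these algorithms it is known [7, Apps. C, D, H], [17] that
$$N_n/n\to w^\beta(\boldsymbol G)\quad\text{almost surely, whenever }\boldsymbol G\text{ has distinct means.}\tag{2}$$

**Recommendation rule.** Fix $\gamma\in[0,b/4]$. We recommend the best empirical mean among arms with $N_{n,i}\ge\gamma n$, or the most pulled arm if there is no such arm. The rule of [7] is $\gamma=0$. A positive $\gamma$ prevents a rarely pulled arm from being recommended after a late run of luck.

## 3 Error rates of Top Two algorithms

The letters $c$ and $A$ denote positive universal constants, whose values may change between statements.

**Theorem 1.** *For every Top Two algorithm, every instance and every $n>K$,*
$$e_n\le n^{AK}\exp\big(-c\,b\min(\Delta_{\min},1)^2\,n\big).$$
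*Conversely, let $\boldsymbol F$ be overlapping with $\Delta_{\min}<2\sigma^2$, where $\sigma^2=\min_i\sigma_i^2$. Then every $w^\beta$-convergent or $w^\star$-convergent algorithm satisfies $\overline\Gamma\le\Delta_{\min}^2/(4\sigma^2)$.*

Top Two algorithms are $w^\beta$-convergent by (2) and the first bound, so both parts apply to them. For evenly spaced means, the exponent has order $1/\sum_{i\ge2}(\mu_1-\mu_i)^{-2}$, without the factor $\log K$ in the guarantee of Successive Rejects [1]. On the other hand, two bad arms with close means suffice to make the exponent small.

**A small top gap.** Let $I_i$ be the Cramér rate function of $F_i$, and set
$$\Gamma_2=-\log\max_{u\in[\mu_2,\mu_1]}\frac{e^{-I_1(u)}+e^{-I_2(u)}}2,\qquad \Delta'=\min\Big\{1,\min_{j\ge2}(\mu_j-\mu_{j+1})\Big\}.$$

**Theorem 2.** *Let $\beta=1/2$, $\gamma>0$, and let $\boldsymbol F$ be overlapping. If $\Gamma_2\le c\gamma\Delta'^2$, then every Top Two algorithm satisfies $\underline\Gamma=\overline\Gamma=\Gamma_2$.*

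Arms $3,\dots,K$ therefore cost nothing in the exponent, however many there are.

**Corollary 1.** *Consider Gaussian arms, $\beta=1/2$ and $\gamma>0$, and let $\Delta=\mu_1-\mu_2$ satisfy $\Delta^2\le c\gamma\Delta'^2$. Then Top Two algorithms have exponent exactly $\Delta^2/2$. No consistent algorithm has a larger exponent. Every static allocation that recommends the empirical best arm has a strictly smaller one.*

**Tied means.** In the bounded class, for $\operatorname{ess\,inf}F_i<v<\mu_i$, let $\rho_i(v)$ be the solution $\rho>1$ of
$$\mathbb E_{X\sim F_i}\big[(1-X)^\rho\big]=(1-v)^\rho.$$
It exists, is unique and is continuous in $v$, because $\|1-X\|_\rho$ increases continuously and strictly from $1-\mu_i$ to $1-\operatorname{ess\,inf}F_i$. In the Gaussian class, set $\rho_i(v)=1$. If $u$ is the largest mean shared by two arms, define
$$\rho(\boldsymbol F)=\sum_{i:\,\mu_i>u}\rho_i(u).$$

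**Theorem 3.** *Let $\boldsymbol F$ be overlapping with $\Delta_{\min}=0$. Every Top Two algorithm other than EB-TC satisfies $e_n\le n^{-\rho(\boldsymbol F)+o(1)}$. For EB-TCI and for the algorithms with the RS challenger,*
$$e_n=n^{-\rho(\boldsymbol F)+o(1)}.$$

For Gaussian arms, the power is the number of arms above the highest tie. For the Bernoulli instance $(0.5,0.45,0.45)$ tested in [7], it is $\log0.5/\log0.55\approx1.16$.

**Nearly tied means.** Let $\boldsymbol F^0$ be overlapping with exactly one tie, between arms $j$ and $j+1$, where $j\ge2$. Write $u$ for their common mean, $V$ for the sum of their variances, and $\rho=\rho(\boldsymbol F^0)$. Let $\boldsymbol F$ differ from $\boldsymbol F^0$ only in these two arms, with $\Delta=\mu_j-\mu_{j+1}>0$.

**Theorem 4.** *As $\boldsymbol F\to\boldsymbol F^0$ weakly, every Top Two algorithm with $\beta=1/2$ satisfies*
$$(1-2\gamma-o(1))\,\frac{\rho}{1+\rho}\,\frac{\Delta^2}{4V}\ \le\ \underline\Gamma\ \le\ \overline\Gamma\ \le\ (1+o(1))\,\frac{\rho}{1+\rho}\,\frac{\Delta^2}{4V}.$$
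*The last inequality holds for every $w^{1/2}$-convergent algorithm.*

The two bounds coincide for the usual recommendation, $\gamma=0$.

## 4 Error probability analysis

All four upper bounds on $e_n$ rest on one estimate: on a run that ends in error, few rounds compare two well-separated arms. We prove it here and deduce Theorem 1.

Fix $n>K$. The rewards of arm $i$ are read in order from an i.i.d. table. Its first $s$ entries have empirical distribution $\hat F_{i,s}$ and mean $m_{i,s}$. We control the three sources of randomness separately.

**Rewards.** Let $R_i$ be the maximum of $s\,\mathcal K^\pm(\hat F_{i,s},v)$ over both signs, all $s\le s'\le n$, and $v\in\{\mu_i,m_{i,s'}\}$. The $R_i$ are independent, and $2s(m_{i,s}-\mu_i)^2\le R_i$ for $s\le n$. Lemma 3 gives $\mathbb E e^{R_i/2}\le n^A$.

**Leader and challenger.** Let $L=A\log n$. A round is *regular* if
$$\max_{k\ne B_t}W(k,B_t)\le L\qquad\text{and}\qquad W(B_t,C_t)\le\min_{k\ne B_t}W(B_t,k)+L.$$
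By Lemma 6, the number $D$ of irregular rounds up to time $n$ satisfies $\mathbb Ee^D\le e^2$.

**Coins.** Suppose that, before each coin is tossed, we may mark the round and designate one arm of its pair. Let $T$ count the marked rounds, and $T'$ those in which the designated arm is pulled. Since $1-b(1-1/e)\le e^{-b/2}$, conditioning on each round in turn gives
$$\mathbb E\exp(bT/2-T')\le1.\tag{3}$$
For example, let $J_n$ count the rounds whose pair does not contain arm 1. Designating arm 1 in all other rounds shows that, for $n\ge8K$,
$$\mathbb P(N_{n,1}<\gamma n,\ J_n\le n/8)\le e^{-bn/8}.\tag{4}$$

Let $\mathcal E_n=\{\exists k\ne1:\mu_{n,k}\ge\mu_{n,1}\}$. An error implies $\mathcal E_n$ or $N_{n,1}<\gamma n$. The next lemma also allows $\mu_1=\mu_2$, in which case $\mathcal E_n$ is redefined as the sure event.

**Lemma 2.** *Let $d\in(0,1]$, and call round $t$ separated if $|\mu_{B_t}-\mu_{C_t}|\ge d\,|B_t-C_t|$. Let $S_n$ count the separated rounds up to time $n$, and $S_n'$ those among them with $B_t\ne1$. For all $s\ge0$,*
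$$\max\big\{\mathbb P(S_n'\ge s),\ \mathbb P(S_n\ge s,\ \mathcal E_n)\big\}\le n^{AK}e^{-cbd^2s}.$$
*This remains true if the coin has any other bias in rounds that are not separated.*

*Proof.* We first find, for each possible leader $\ell$, an arm $k(\ell)\ne\ell$ such that at all times up to $n$
$$W(\ell,k(\ell))\le R_\ell+R_{k(\ell)}.$$
For $\ell\ge2$, take $k(\ell)=\ell-1$ and evaluate the infimum defining $W$ at $v=\mu_\ell$. The case $\ell=1$ is needed only on $\mathcal E_n$. If $\mu_1=\mu_2$, take $k(1)=2$ and $v=\mu_1$. Otherwise take the arm $k$ given by $\mathcal E_n$ and $v=\mu_{n,1}\le\mu_{n,k}$.

Consider a regular round with pair $(\ell,j)$, and let $N=\min(N_\ell,N_j)$. Both $W(\ell,j)$ and $W(j,\ell)$ are at most $R_\ell+R_{k(\ell)}+L$. By (1), so is $N$ times the squared difference of the two empirical means. Hence
$$N(\mu_\ell-\mu_j)^2\le3\big(R_\ell+R_{k(\ell)}+L+R_\ell/2+R_j/2\big).$$
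If the round is also separated, then
$$N\le M_{\ell j}:=\frac{5\,(R_\ell+R_j+R_{k(\ell)}+L)}{d^2(\ell-j)^2}.$$

Mark the rounds counted by $S_n'$, respectively $S_n$, and designate a less pulled arm of the pair. Whenever this arm is pulled in a regular marked round with pair $(\ell,j)$, one of two counts increases from a value in $[1,M_{\ell j}]$. This happens at most $2M_{\ell j}$ times. We have $\sum_{j\ne\ell}(\ell-j)^{-2}<4$ and $\sum_\ell R_{k(\ell)}\le2\sum_iR_i$, so
$$T'\le D+160\,d^{-2}\Big(\sum_iR_i+KL\Big).$$

Thus $T\ge s$ (on $\mathcal E_n$, in the case of $S_n$) implies one of three events:
$$bT/2-T'\ge bs/4,\qquad D\ge bs/8,\qquad \sum_iR_i+KL\ge bd^2s/1280.$$
Markov's inequality and the three exponential moments above bound their probabilities. The bias of the coin was used only in marked rounds. ∎

**Proof of Theorem 1.** The first bound is trivial if $\Delta_{\min}=0$ or $n<8K$. Otherwise take $d=\min(\Delta_{\min},1)$, so that all $n-K$ rounds are separated and $J_n\le S_n'$. By (4),
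$$e_n\le\mathbb P(S_n\ge n-K,\ \mathcal E_n)+\mathbb P(S_n'\ge n/8)+e^{-bn/8},$$
and Lemma 2 concludes.

For the converse, let $\mu_j-\mu_{j+1}=\Delta_{\min}$ and let $v$ be the midpoint of these two means. For small $\eta>0$, Lemma 4(b) gives $G_j$ with mean $v$ and $G_{j+1}$ with mean $v+\eta$. Both satisfy $\mathrm{KL}(G_i,F_i)\le(\Delta_{\min}/2+\eta)^2/\sigma^2$. For every other arm, fix $G_i$ with finite $\mathrm{KL}(G_i,F_i)$, so that their means are distinct and below $v$. Overlap allows this: mix $F_i$ with its conditional law below $\mu_K$.

The best arm of $\boldsymbol G$ is $j+1\ne1$. Let $w$ be the limiting allocation. Since the costs are equalized, (1) gives, for $k\notin\{j,j+1\}$,
$$\min(w_{j+1},w_k)\,(v-m(G_k))^2\le\mathcal T_{w_{j+1},w_j}(G_{j+1},G_j)\le w_{j+1}\,\mathcal K^-(G_{j+1},v).\tag{5}$$
The last divergence tends to zero with $\eta$, so $w_k\to0$. Lemma 1 now gives $\overline\Gamma\le\Delta_{\min}^2/(4\sigma^2)$. ∎

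## 5 Perspectives

Top Two algorithms have exponential anytime guarantees, and their sensitivity to close suboptimal arms is shared by every algorithm that converges to the same proportions. An algorithm that is robust to such arms must therefore depart from these proportions.

Several questions remain. When several gaps are comparable, we determine the exponent only up to a constant factor, and we do not prove that $\underline\Gamma=\overline\Gamma$. The constants in Theorem 1 are crude, and the bound is informative only once $n\Delta_{\min}^2$ exceeds a multiple of $K\log n$. Under ties, we have no matching lower bound for TS-TC and TS-TCI, and for EB-TC we show only that the error is subexponential.

## References

[1] J.-Y. Audibert, S. Bubeck, R. Munos. Best arm identification in multi-armed bandits. COLT, 2010.

[2] D. Belomestny, P. Ménard, A. Naumov, D. Tiapkin, M. Valko. Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. Preprint, 2023.

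[3] L. Fan, P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595.

[4] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[5] P. Glynn, S. Juneja. A large deviations perspective on ordinal optimization. Winter Simulation Conference, 2004.

[6] J. Honda, A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. COLT, 2010.

[7] M. Jourdan, R. Degenne, D. Baudry, R. de Heide, E. Kaufmann. Top Two algorithms revisited. NeurIPS, 2022.

[8] M. Jourdan, R. Degenne. Non-asymptotic analysis of a UCB-based Top Two algorithm. NeurIPS, 2023.

[9] M. Jourdan, R. Degenne, E. Kaufmann. An $\varepsilon$-best-arm identification algorithm for fixed-confidence and beyond. NeurIPS, 2023.

[10] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

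[11] J. Komiyama, K. Jang, J. Honda. Rate-optimal design for anytime best arm identification. arXiv:2510.23199.

[12] J. Komiyama, T. Tsuchiya, J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. NeurIPS, 2022.

[13] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

[14] N. Nguyen, T. Q. Dam. Sharp non-asymptotic analysis of the penalized challenger in $\beta$-EB-TCI for Bernoulli bandits. arXiv:2610.01951.

[15] S. Panda, S. Agrawal. Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876.

[16] D. Russo. Simple Bayesian algorithms for best arm identification. COLT, 2016.

[17] X. Shang, R. de Heide, E. Kaufmann, P. Ménard, M. Valko. Fixed-confidence guarantees for Bayesian best-arm identification. AISTATS, 2020.

[18] P.-A. Wang, R.-C. Tzeng, A. Proutiere. Best arm identification with fixed budget: a large deviation perspective. NeurIPS, 2023.

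## A Outline

Appendix B collects properties of $\mathcal K^\pm$, and Appendix C treats the sampler. Appendix D proves Theorem 2 and Corollary 1. Appendices E and F prove Theorems 3 and 4.

## B Concentration and properties of $\mathcal K^\pm$

In the bounded class, $\mathcal K^\pm(G,v)$ is jointly continuous for $v\in(0,1)$, with the weak topology on $G$ [7, App. F]. The dual formula of [6] reads
$$\mathcal K^+(G,v)=\max_{a\in[0,1]}\mathbb E_G\log(1-a+aY),\qquad Y=\frac{1-X}{1-v}.\tag{6}$$
Note that $1-a+aY=1+\lambda(v-X)$ with $\lambda=a/(1-v)$. Statements about $\mathcal K^-$ follow by the reflection $x\mapsto1-x$.

**Lemma 3.** *(a) We have $\mathbb Ee^{R_i/2}\le n^A$.*

*Let moreover $\operatorname{ess\,inf}F_i<v<\mu_i$ and $Z_i(v)=\sup_ss\,\mathcal K^+(\hat F_{i,s},v)$.*

*(b) As $x\to\infty$, $\mathbb P(Z_i(v)\ge x)=O(x^2e^{-\rho_i(v)x})$.*

*(c) For $\varepsilon>0$, there is an arm distribution $G$ with $m(G)<v$ and $\mathrm{KL}(G,F_i)\le(\rho_i(v)+\varepsilon)\,\mathcal K^+(G,v)$. Its mean can be chosen outside any given finite set.*

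*Proof.* Consider first the bounded class. For $a\in[0,1]$, the interval $[\frac{as}{s+1},\frac{as+1}{s+1}]$ contains a multiple $a'$ of $1/(s+1)$. It satisfies $1-a'+a'Y\ge\frac s{s+1}(1-a+aY)$. By (6),
$$\exp\big(s\,\mathcal K^+(\hat F_{i,s},v)\big)\le e\max_{a'}\prod_{r\le s}(1-a'+a'Y_r),\tag{7}$$
where the maximum is over $s+2$ values.

(a) For $v=\mu_i$, each product has expectation 1. For $v=m_{i,s'}\in(0,1)$, condition on the unordered first $s'$ rewards. The product is then over a uniformly chosen subset of nonnegative numbers with average 1. Its expectation is at most 1 by Maclaurin's inequality. If $m_{i,s'}\in\{0,1\}$, the divergence vanishes. A union bound gives $\mathbb P(R_i\ge x)\le n^Ae^{-x}$, and (a) follows.

(b) Let $\rho=\rho_i(v)$. By convexity, $\mathbb E(1-a'+a'Y)^\rho\le1$. So (7) bounds the probability at a given $s$ by $(s+2)e^{-\rho(x-1)}$. That probability is also at most $\mathbb P(m_{i,s}<v)\le e^{-2s(\mu_i-v)^2}$. Sum the first bound over $s\le\rho x/(2(\mu_i-v)^2)$ and the second over larger $s$.

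(c) Take $dG=Y^\rho dF_i$. By (6) with $a=1$,
$$0<\mathrm{KL}(G,F_i)=\rho\,\mathbb E_G\log Y\le\rho\,\mathcal K^+(G,v).$$
In particular $m(G)<v$. Mixing in a small amount of $F_i$ moves the mean, does not increase the left side, and changes the right side continuously.

In the Gaussian class, $\mathbb P(2s(v-m_{i,s})_+^2\ge x)\le e^{-x}$ both for $v\le\mu_i$ and for $v=m_{i,s'}$. Parts (a) and (b) follow as above. For (c), let $m(G)\to-\infty$. ∎

**Lemma 4.** *Let $G$ have mean $m$ and variance $\sigma^2$. The following expansions hold as $z\to0$, uniformly when the variances are bounded below.*

*(a) For $z>0$, $\mathcal K^\pm(G,m\pm z)\sim z^2/(2\sigma^2)$. Hence, if $G'$ has mean $m-z$ and variance $\sigma'^2$, then $\mathcal T_{1,1}(G,G')\sim z^2/(2(\sigma^2+\sigma'^2))$.*

*(b) For $|z|<\sigma^2$, there is $Q$ with mean $m+z$ such that $\mathrm{KL}(Q,G)\le z^2/\sigma^2$ and $\mathrm{KL}(Q,G)\sim z^2/(2\sigma^2)$.*

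*Proof.* The Gaussian case is explicit, so consider the bounded class.

(a) For $\lambda\le1/2$, the concave function in (6) equals $\lambda z-\lambda^2(\sigma^2+z^2)/2+O(\lambda^3)$. For small $z$ it is negative at $\lambda=3z/\sigma^2$. Its maximizer therefore lies below this point, and the expansion follows. The claim on $\mathcal T$ follows by minimizing over $v$ between the two means.

(b) Give $Q$ the density $1+z(x-m)/\sigma^2$ with respect to $G$. Its $\chi^2$-divergence from $G$ is $z^2/\sigma^2$, which bounds the KL. The expansion follows from $(1+y)\log(1+y)=y+y^2/2+O(|y|^3)$. ∎

## C Boundary crossing probability bounds

We need estimates that hold for arbitrary data. The upper bound below is the Chernoff argument of [7, App. G]. The lower bound uses exponential tilting; see [2] for related two-sided estimates.

**Lemma 5.** *Consider a bounded arm with $N$ rewards and empirical distribution $\hat F$. Let $v\in(0,1)$, $x=N\mathcal K^+(\hat F,v)$ and $\tilde x=x+\log\frac1{1-v}$. Then*
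$$\frac{c\,e^{-\tilde x}}{1+\tilde x}\le\mathbb P(\theta\ge v)\le e(N+1)e^{-x}.$$
*The symmetric bounds hold for $\mathbb P(\theta\le v)$. For Gaussian arms they hold for all $v$, with $\tilde x=x$.*

*Proof.* The Gaussian case is the usual normal tail estimate. In the bounded class, let $x_r$ range over the rewards and the points $0,1$. With independent standard exponentials $E_r$, we have $\mathbb P(\theta\ge v)=\mathbb P(S\ge0)$ for $S=\sum_rE_r(x_r-v)$.

Chernoff's bound is $\prod_r(1+\lambda(v-x_r))^{-1}$. Take $\lambda$ equal to $N/(N+1)$ times the maximizer in (6). The rewards contribute at most $e^{1-x}$, the point 1 at most $N+1$, and the point 0 at most 1. This proves the upper bound.

For the lower bound, we use three facts about a centered log-concave variable with standard deviation $\tau$. It is nonnegative with probability at least $1/e$, and its density at zero is at least $1/(8\tau)$ [13, Lemmas 5.4 and 5.5]. Its hazard rate is nondecreasing. It therefore lies in $[0,1]$ with probability at least $e^{-1}(1-e^{-1/(8\tau)})\ge c/(1+\tau)$.

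Let $\lambda\in[0,1/(1-v))$ maximize $\sum_r\log(1+\lambda(v-x_r))$, and let $y\le\tilde x$ be the maximum. If $\lambda=0$, then $\mathbb ES\ge0$ and $\mathbb P(S\ge0)\ge1/e$. Otherwise put $q_r=1/(1+\lambda(v-x_r))$. Stationarity gives $\sum_r(q_r-1)=0$. Rescaling each $E_r$ by $q_r$ yields
$$\mathbb P(S\ge0)=e^{-y}\,\mathbb E\big[e^{-Z}\mathbf 1\{Z\ge0\}\big],\qquad Z=\sum_r(q_r-1)E_r.$$
The variable $Z$ is centered and log-concave, with $\tau^2=\sum_r(q_r-1)^2$. Moreover
$$y=\sum_r(q_r-1-\log q_r)\ge\sum_r\frac{(q_r-1)^2}{2\max(1,q_r)}\ge\frac{\tau^2}{2(1+\tau)}.$$
Thus $\tau\le1+2y$, and restricting to $Z\in[0,1]$ concludes. ∎

**Lemma 6.** *If the constant in $L=A\log n$ is large enough, each round $t\le n$ is irregular with conditional probability at most $1/n$. Hence $\mathbb Ee^D\le e^2$.*

*Proof.* EB, TC and TCI satisfy their conditions deterministically. For the other two mechanisms in the bounded class, we claim that for a universal $A'$,
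$$n^{-A'}e^{-W(i,j)}\le\mathbb P(\theta_j\ge\theta_i)\le n^{A'}e^{-W(i,j)}.\tag{8}$$
Taking $v=1/2$ shows that $W(i,j)\le n$. Let $q=\sup_v\mathbb P(\theta_j\ge v)\mathbb P(\theta_i\le v)$. By [7, App. G.1],
$$q\le\mathbb P(\theta_j\ge\theta_i)\le q\,(1+\log(1/q)).$$
Lemma 5 then gives the upper bound in (8).

For the lower bound, project the minimizer defining $W(i,j)$ onto $[1/n,1-1/n]$. Mixing with $\delta_0$ shows that $\mathcal K^-(G,v')\le\mathcal K^-(G,v)+\log(v/v')$ for $v'<v$, and symmetrically for $\mathcal K^+$. The projection therefore increases the cost by at most 2, and Lemma 5 applies at the projected point.

For TS and RS respectively, and for all $k\ne\ell$,
$$\mathbb P(B_t=\ell)\le\mathbb P(\theta_\ell\ge\theta_k),\qquad \mathbb P(C_t=j\mid B_t=\ell)\le\frac{\mathbb P(\theta_j\ge\theta_\ell)}{\mathbb P(\theta_k\ge\theta_\ell)}.$$
By (8), each choice violating regularity has probability at most $n^{2A'}e^{-L}$. A union bound over the $K<n$ arms concludes.

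For Gaussian arms, the two right sides are at most $e^{-W(k,\ell)}$ and $2e^{W(\ell,k)-W(\ell,j)}$ when $W(\ell,j)\ge W(\ell,k)$. This holds because $e^{z^2/2}\,\mathbb P(\mathcal N(0,1)\ge z)$ decreases on $[0,\infty)$. ∎

## D Exact exponent for a small top gap

Here $\beta=1/2$, and we take $d=\Delta'/2$. Every pair other than $\{1,2\}$ is separated. This remains true if the first two means are moved to a common value $u\in[\mu_2,\mu_1]$.

For $i=1,2$, let $F_i^u$ be the exponential tilt of $F_i$ with mean $u$, and $\lambda_i(u)$ its parameter. By overlap, these exist and are continuous on a neighborhood of $[\mu_2,\mu_1]$, and $\mathrm{KL}(F_i^u,F_i)=I_i(u)$.

**Upper bound on the error.** An error implies one of three events:

1. $N_{n,1}<\gamma n$;
2. some $k\ge3$ has $\mu_{n,k}\ge\mu_{n,1}$, with both counts at least $\gamma n$;
3. $\mu_{n,2}\ge\mu_{n,1}$.

Since $J_n\le S_n'$, inequality (4) and Lemma 2 give the first event an exponent of at least $c\Delta'^2$. By Hoeffding's inequality, the second has probability at most $2Kne^{-\gamma\Delta'^2n/2}$. Both exponents are at least $\Gamma_2$ if the constant in Theorem 2 is small enough.

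For the third event, fix a grid of $[\mu_2,\mu_1]$ with mesh at most $\eta$, containing both endpoints. Let $u$ be the grid point nearest to $\mu_{n,1}$. We have $\lambda_1\le0\le\lambda_2$ on the interval, and $\lambda_i(\mu_i)=0$. So on the third event,
$$\lambda_i(u)(\mu_{n,i}-u)\ge-O(\eta)\qquad\text{for }i=1,2.$$
Let $\mathbb E^u$ denote expectation when the first two arms are $F_1^u$ and $F_2^u$. The likelihood ratio of the original law to this one is $\exp\big(-\sum_{i\le2}N_{n,i}[I_i(u)+\lambda_i(u)(\mu_{n,i}-u)]\big)$. Summing over the grid,
$$\mathbb P(\mu_{n,2}\ge\mu_{n,1})\le e^{O(\eta)n}\sum_u\mathbb E^u\big[e^{-N_{n,1}I_1(u)-N_{n,2}I_2(u)}\big].$$

We now tilt the coins too. Let $z=(e^{-I_1(u)}+e^{-I_2(u)})/2\le e^{-\Gamma_2}$. Under $\tilde{\mathbb E}^u$, a round with pair $\{1,2\}$ pulls arm $i$ with probability $e^{-I_i(u)}/(2z)$. There are $n-K-S_n$ such rounds, so
$$\mathbb E^u\big[e^{-N_{n,1}I_1(u)-N_{n,2}I_2(u)}\big]\le\tilde{\mathbb E}^u\big[z^{\,n-K-S_n}\big]\le e^{-\Gamma_2(n-K)}\,\tilde{\mathbb E}^u\big[e^{\Gamma_2S_n}\big].$$
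Lemma 2 applies under $\tilde{\mathbb E}^u$, with equal top means and with coins changed only in rounds that are not separated. As $\Gamma_2\le cbd^2$, the last expectation is at most $(n+1)n^{AK}$. Letting $\eta\to0$ gives $\underline\Gamma\ge\Gamma_2$.

**Lower bound on the error.** Let $u$ attain the maximum defining $\Gamma_2$, and set $\beta'=e^{-I_2(u)}/(e^{-I_1(u)}+e^{-I_2(u)})$. Then
$$\Gamma_2=\mathrm{kl}(\beta',1/2)+(1-\beta')I_1(u)+\beta'I_2(u).$$
Since $\Gamma_2\le1/8$, Pinsker's inequality gives $\beta'\ge1/4>\gamma$.

Run the algorithm with coin bias $\beta'$ on $\boldsymbol G=(F_1^u,F_2^{u+\eta},F_3,\dots,F_K)$. By (2), it eventually recommends arm 2, and its proportions tend to $w^{\beta'}(\boldsymbol G)$. By the argument of (5), this vector tends to $(1-\beta',\beta',0,\dots,0)$ as $\eta\to0$. Changing the coin adds $\mathrm{kl}(\beta',1/2)$ per round to the chain rule in Lemma 1. Hence $\overline\Gamma\le\Gamma_2$. ∎

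**Proof of Corollary 1.** At distance $y$ from the midpoint of $\mu_1$ and $\mu_2$, the average defining $\Gamma_2$ equals $e^{-\Delta^2/2-2y^2}\cosh(2y\Delta)$. Since $\Delta\le1$, it is largest at $y=0$, so $\Gamma_2=\Delta^2/2$.

For any consistent algorithm, apply Lemma 1 with the first two means moved just past their midpoint. This gives $\overline\Gamma\le\Delta^2/2$.

A static allocation $w$ has exponent $\min_{k\ge2}2(\mu_1-\mu_k)^2w_1w_k/(w_1+w_k)$ [5]. This is zero if $w_3=0$, and otherwise at most $(w_1+w_2)\Delta^2/2<\Delta^2/2$. ∎

## E Tied means

We prove Theorem 3. Let $\mathcal H=\{i:\mu_i>u\}$. No arm of $\mathcal H$ is tied with another arm.

### E.1 Upper bound on the error

Fix a small $\varepsilon>0$ with $u+2\varepsilon<\min_{i\in\mathcal H}\mu_i$, and let $\Lambda=\log^2n$. Choose $d$ so that every pair with different means is separated. Call an event *negligible* if its probability decays faster than every power of $n$.

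Outside a negligible event, an error implies the following four properties.

1. At least $n/9$ rounds have a tied pair. This follows from (4) and from Lemma 2 with $s=\Lambda$.
2. At most $\Lambda$ rounds are irregular.
3. At most $4K\Lambda/b$ rounds have a pair containing an arm with fewer than $\Lambda$ pulls. This follows from (3) by designating that arm.
4. For all $k$ and all $s\ge\Lambda$, $|m_{k,s}-\mu_k|\le\varepsilon/2$.

Let $\mathcal M_t$ be the set of arms outside $\mathcal H$ with at least $\Lambda$ pulls at the start of round $t$. Call the round *idle* if $B_t,C_t\in\mathcal M_t$. By properties 1–3, some regular idle round occurs after $t_0=\lfloor n/10\rfloor$. In that round every $i\in\mathcal H$ has fewer than $\Lambda$ pulls, since otherwise (1) would give $W(i,B_t)\ge\Lambda\varepsilon^2>L$. So up to time $t_0$ the arms of $\mathcal H$ have fewer than $\Lambda$ pulls, and by property 3 only $O(\Lambda)$ rounds are not idle.

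We show that, up to a negligible event, this forces
$$Z_i(u+\varepsilon)\ge(1-\varepsilon)\log n\qquad\text{for all }i\in\mathcal H.\tag{9}$$

**TCI challenger.** By (3), the challenger is pulled $\Omega(n)$ times before $t_0$. Hence some idle round before $t_0$ has $N_{C_t}=\Omega(n)$. The leader's empirical mean is then below $u+\varepsilon$. For $i\in\mathcal H$,
$$\log N_{C_t}\le W(B_t,i)+\log N_i\le Z_i(u+\varepsilon)+\log\Lambda,$$
which gives (9).

**TS leader or RS challenger.** Condition on reward tables that satisfy property 4 and violate (9) for some $i$. By Lemma 5, in every round the event
$$\theta_i\ge u+\varepsilon>\max_{k\in\mathcal M_t}\theta_k$$
has probability at least $q=n^{-1+\varepsilon/2}$, for large $n$. Thus a TS leader falls outside $\mathcal M_t$ with probability at least $q$. So does an RS challenger when $B_t\in\mathcal M_t$. The number of non-idle rounds up to $t_0$ therefore dominates a binomial variable with mean of order $n^{\varepsilon/2}$. It is $O(\Lambda)$ only with negligible probability.

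The variables $Z_i$ are independent. By Lemma 3(b), event (9) has probability at most $n^{-(1-\varepsilon)\sum_{i\in\mathcal H}\rho_i(u+\varepsilon)+o(1)}$. Let $\varepsilon\to0$. ∎

### E.2 Lower bound on the error

Fix $\varepsilon>0$. Form $\boldsymbol G$ by replacing each arm $i\in\mathcal H$ with the distribution $G_i$ of Lemma 3(c) at $v=u$. Its best arms form the set $\mathcal U=\{k:\mu_k=u\}$, with $|\mathcal U|\ge2$. The statements below hold almost surely under $\boldsymbol G$. Write $a_{t,k}$ for the conditional probability that $k$ maximizes $\theta$ in round $t$.

**Exploration.** By the law of the iterated logarithm and Lemma 4(a), every arm satisfies $N_{t,k}\mathcal K^-(F_{t,k},u)=o(\log t)$. For the same reason, every $k\in\mathcal U$ satisfies
$$N_{t,k}\,\mathcal K^+(F_{t,k},u)=o(\log t).\tag{10}$$
An arm pulled finitely often would also satisfy (10). We claim that (10) implies $N_{t,k}\ge t^{1-o(1)}$.

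With the RS challenger, Lemma 5 gives
$$a_{t,k}\ge\mathbb P(\theta_k\ge u)\prod_{l\ne k}\mathbb P(\theta_l\le u)\ge t^{-o(1)}.$$
Arm $k$ is pulled with conditional probability at least $b\,a_{t,k}$. The claim follows from Lévy's conditional Borel–Cantelli lemma.

With the TCI challenger, whenever $B_t\ne k$ we have
$$\log N_{C_t}\le W(B_t,k)+\log N_k\le\log N_k+o(\log t).$$
Consider the rounds in which either $k$ leads and is pulled, or $k$ does not lead and the challenger is pulled. They have lower density at least $b$. Up to time $t$, each of them pulls an arm whose count is at most $N_{t,k}t^{o(1)}$. Hence $bt/2\le KN_{t,k}t^{o(1)}$ eventually, which proves the claim.

It follows that every arm is pulled infinitely often, and that the empirical best arm eventually belongs to $\mathcal U$.

**Pulls of the modified arms.** Fix $i\in\mathcal H$ and $0<\kappa<\kappa'<\mathcal K^+(G_i,u)$. By continuity, there is $\eta>0$ such that eventually $\mathcal K^+(F_{t,i},u-\eta)\ge\kappa'$ and $\mathcal K^-(F_{t,k},u-\eta)\ge\eta^2$ for all $k\in\mathcal U$. Consider a late round $t$ with $N_i\ge(\log t)/\kappa$.

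Under EB-TCI the leader is in $\mathcal U$, and (1) gives $W(B_t,i)\ge(\kappa'/\kappa)\log t$. Another arm of $\mathcal U$ has penalized cost at most $(1+o(1))\log t$. So $i$ is not pulled.

With the RS challenger, Lemma 5 gives, for any $k\in\mathcal U$,
$$a_{t,i}\le\mathbb P(\theta_i\ge u-\eta)+\mathbb P(\theta_k\le u-\eta)\le t^{-\kappa'/\kappa+o(1)}.$$
Also $1-a_{t,B_t}\ge t^{-o(1)}$, because $\mathcal U\setminus\{B_t\}$ is not empty. The conditional probabilities that $i$ belongs to the pair in such rounds are therefore summable.

In both cases,
$$\limsup_nN_{n,i}/\log n\le1/\mathcal K^+(G_i,u).$$
Arm 1 is thus eventually not recommended, whether $\gamma=0$ or $\gamma>0$.

**Change of measure.** By the strong law of large numbers and Lemma 3(c), the log-likelihood ratio of $\boldsymbol G$ to $\boldsymbol F$ is eventually at most $(\rho(\boldsymbol F)+K\varepsilon)\log n$. Hence $e_n\ge\frac12n^{-\rho(\boldsymbol F)-K\varepsilon}$ for large $n$. Let $\varepsilon\to0$. ∎

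## F Nearly tied means

We prove Theorem 4. Fix a small $\varepsilon>0$. The notation $o_\varepsilon(1)$ refers to a quantity that vanishes when first $\boldsymbol F\to\boldsymbol F^0$ and then $\varepsilon\to0$.

**Upper bound on the error.** Choose $d$ so that, for all $\boldsymbol F$ near $\boldsymbol F^0$, every pair other than $\{j,j+1\}$ is separated. Let $n_0=\lceil(1/2-\gamma-3\varepsilon)n\rceil$. We discard events whose exponent is at least a positive constant depending only on $\varepsilon$ and $\boldsymbol F^0$. They do not matter as $\Delta\to0$.

On $\mathcal E_n$, Lemma 2 leaves at most $\varepsilon n$ separated rounds. On $\{N_{n,1}<\gamma n\}$, Azuma's inequality leaves at most $(2\gamma+\varepsilon)n$ rounds containing arm 1, and Lemma 2 gives $S_n'\le\varepsilon n$. In both cases the pair $\{j,j+1\}$ occurs at least $(1-2\gamma-3\varepsilon)n$ times, for large $n$.

We may assume $D\le\varepsilon n$. By Azuma's inequality again, both arms have at least $n_0$ pulls at the last regular round with this pair. By Hoeffding's inequality, we may assume that their empirical means and variances are then within $\varepsilon$ of those under $\boldsymbol F^0$. Define
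$$z=\min\Big\{\Delta,\ \min_{n_0\le s,s'\le n}|m_{j,s}-m_{j+1,s'}|\Big\}.$$
There is a deterministic $a=(1-o_\varepsilon(1))\,n_0/(2V)$ with the following two properties.

First, by Lemma 4(a), one of $W(j,j+1)$ and $W(j+1,j)$ is at least $az^2$ in that round. Regularity then gives
$$Z_i(u+\varepsilon)\ge W(B_t,i)\ge az^2-L\qquad\text{for all }i<j.\tag{11}$$
Second, by Bernstein's inequality, $\mathbb P(z\le y)\le n^2e^{-a(\Delta-y)^2}$ for $y\in[0,\Delta]$. Hence $\mathbb Ee^{a(\Delta-z)^2}\le1+n^2a\Delta^2$.

Let $r=\sum_{i<j}\rho_i(u+\varepsilon)$. The variables $z$ and $Z_i(u+\varepsilon)$, $i<j$, depend on disjoint tables and are independent. By Lemma 3(b), event (11) has probability at most $n^{O(1)}\mathbb Ee^{-raz^2}$. Since $rz^2+(\Delta-z)^2\ge\frac r{1+r}\Delta^2$, this is at most
$$n^{O(1)}\exp\Big(-a\,\frac r{1+r}\,\Delta^2\Big).$$
As $a/n=(1-2\gamma-o_\varepsilon(1))/(4V)$ and $r\to\rho$, the bound on $\underline\Gamma$ follows.

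**Lower bound on the error.** Let $y=1/(1+\rho)$. Using Lemma 4(b), move the means of arms $j$ and $j+1$ towards each other until their gap is $y\Delta$. Split the displacement in proportion to their variances. The resulting distributions satisfy
$$\mathrm{KL}(G_j,F_j)+\mathrm{KL}(G_{j+1},F_{j+1})\sim\frac{(1-y)^2\Delta^2}{2V}.$$
For $i<j$, take $G_i$ from Lemma 3(c) at $v=u-\varepsilon$, keeping all means distinct. Leave the other arms unchanged. The best arm of $\boldsymbol G$ is $j\ne1$.

Let $w=w^{1/2}(\boldsymbol G)$, and let $x$ be the common value of its transportation costs. Since $w_j=1/2$ and $w_{j+1}\le1/2$, Lemma 4(a) gives $x\le(1+o(1))\,y^2\Delta^2/(4V)$. In particular $x\to0$, while $\mathcal K^-(G_j,u-\varepsilon)$ stays bounded away from zero. The second inequality in (1) then yields $w_i\,\mathcal K^+(G_i,u-\varepsilon)\le x$ for $i<j$. Therefore
$$w_i\,\mathrm{KL}(G_i,F_i)\le(\rho_i(u-\varepsilon)+\varepsilon)\,x.$$
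By Lemma 1, every $w^{1/2}$-convergent algorithm satisfies
$$\overline\Gamma\le\big((1-y)^2+\rho y^2+o_\varepsilon(1)\big)\frac{\Delta^2}{4V}=\Big(\frac\rho{1+\rho}+o_\varepsilon(1)\Big)\frac{\Delta^2}{4V}.$$
Letting $\varepsilon\to0$ completes the proof. ∎
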